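# Parking Through Unmodeled Actuators: Inverse Optimal Discontinuous Feedback Tolerates Fast First- and Second-Order Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator averages its commands, so one expects it to turn the discontinuities of a memoryless stabilizer into sliding modes and to restore Brockett's obstruction. We prove that this does not happen for $L_gV$ feedback when $V$ is locally a minimum of finitely many smooth functions. The actuator must be linear and stable, have uniform relative degree one or two, have symmetric positive definite DC and high-frequency gains, and satisfy a Popov-type inequality. First-order lags and damped second-order servos qualify. As such an actuator becomes fast, Carathéodory solutions accumulate only on Carathéodory solutions of the ideal loop. Hence every smooth asymptotically controllable control-affine system is semiglobally practically stabilized, through all sufficiently fast such actuators of unit DC gain, by a feedback that does not depend on the actuator. Relative degree two is sharp: through three equal lags, Artstein's planar system defeats every ideal stabilizer that is locally bounded above and away from zero outside the target ball. For every bracket-generating driftless system we obtain one feedback that is inverse optimal under ideal actuation and parks exponentially, from any given bounded set, through every sufficiently fast actuator of the class. Through strictly passive linear actuators it is globally stabilizing at every gain and time constant.

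## I. Introduction

Kim, Todorovski, and Krstić [1] use the polar-coordinate control Lyapunov functions (CLFs) of [2] to design inverse optimal parking laws for the unicycle with gain margin $(0,\infty)$. That margin covers static actuator errors. Real drives also lag, and a phase margin is a more delicate matter for a nonholonomic vehicle.

In the original coordinates, a memoryless stabilizer has to be discontinuous [3], and it stops being a stabilizer once convex combinations of its values are admitted [4], [5]. A lag produces exactly such combinations whenever its command switches rapidly. We ask whether the loop can sustain that switching. For a suitable feedback it cannot through one or two lags. Through three lags it can.

### A. Related works

*a) Inverse optimality and margins.* Margins of smooth $L_gV$ laws against dynamic input uncertainty are classical [6]. For nonholonomic vehicles, inverse optimal laws have been derived vehicle by vehicle in singular coordinates [1], [7]. The $L_gV$ laws built on the CLFs of [2] lose the exponential rate of the designs they replace, as [1] notes.

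*b) Discontinuous stabilization.* Asymptotic controllability yields a continuous CLF [8] and a discontinuous stabilizer [9], [10]. Rifford obtained Carathéodory stabilizers from semiconcave CLFs [11] and constructed piecewise smooth CLFs [12]. Additive actuator errors are treated in [13]. Memoryless robustness to measurement noise requires a smooth CLF [14]. Robust designs for general plants therefore use hybrid controllers [15], which also tolerate fast actuators [16]. That theory works with the regularized dynamics, so it cannot certify a memoryless nonholonomic stabilizer.

*c) Switching through actuator dynamics.* Regularized switching loops converge to solutions of the convexified system [17]. Anosov [18] found the relative degree at which an attractive relay becomes unstable. Our switching surfaces are repulsive, and any number of them may meet. For first-order inclusions of this kind, without an actuator, Bressan, Cellina, and Colombo [19] showed how to pass to a limit without convexifying.

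*d) Vehicles with inertia or delay.* Nonsmooth energy shaping regulates special classes of nonholonomic mechanical systems [20], [21]. The law of [21] is independent of inertia and damping, but it uses velocities and requires a chained structure. Nonsmooth backstepping [22] feeds back the actuator state. Delay in a discontinuous law for the nonholonomic integrator is studied in [23]. We know of no earlier general result for memoryless feedback and unmodeled, nonpassive actuators when no smooth CLF exists.

### B. Contributions and Organization

All results concern Carathéodory solutions and linear actuators. Conditions (A1) and (A2) are stated in Section II.

*a) Fast actuators without sliding.* Section III proves a Tikhonov-type theorem whose limit is the discontinuous system itself. It requires relative degree at most two (A1) and a frequency inequality (A2).

*b) General plants and a sharp threshold.* Section IV deduces semiglobal practical stabilization of all smooth asymptotically controllable control-affine plants, for such actuators with unit DC gain. It then shows by example that this conclusion fails for three lags.

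*c) Exponential parking.* Section V treats all bracket-generating driftless plants. One inverse optimal law parks exponentially on bounded sets through sufficiently fast actuators satisfying (A1) and (A2). For strictly passive actuators, stability is global and the gain margin remains $(0,\infty)$.

## II. Plant, Actuator, and Feedback

Consider a plant with $C^\infty$ data, driven through an actuator with time scale $\mu>0$:

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^d,\quad G=[g_1,\dots,g_m], \tag{1}$$

$$\mu\dot w=Aw+B\tau,\qquad u=Cw. \tag{2}$$

The matrix $A$ is Hurwitz and $(A,B,C)$ is a minimal realization of $H(s)=C(sI-A)^{-1}B$. The command $\tau$ depends only on $x$.

*a) Actuators.* We use two conditions.

**(A1)** For $r=1$ or $r=2$, the limit $K_\infty=\lim_{s\to\infty}s^rH(s)$ exists and is symmetric positive definite.

**(A2)** The matrix $K_0=H(0)$ is symmetric positive definite. For some $\kappa_1\ge0$ and $\kappa_2\in\mathbb R$, the function

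$$Z(s)=\kappa_1\frac{K_0-H(s)}{s}+\kappa_2H(s)$$

satisfies $Z(i\omega)+Z(i\omega)^*>0$ for all real $\omega$.

**Example 1 (Lags and servos).** Let $H=(Ms^2+Ds+S)^{-1}$, where $D$ and $S$ are symmetric positive definite, and $M$ is either zero or symmetric positive definite. Then (A1) holds. With $(\kappa_1,\kappa_2)=(1,0)$ we get $Z+Z^*=2H^*DH>0$, so (A2) holds. The channels may have different gains, bandwidths, and damping ratios. For $M>0$ the actuator is not passive.

*b) Feedback laws and solutions.*

**Definition 1.** A continuous function $V$ is of *min-type* if there are a locally finite cover of $\mathbb R^d\setminus\{0\}$ by relatively closed sets $S_j$ and smooth *branches* $V_j\ge V$, each defined near $S_j$, with equality exactly on $S_j$. Branch $j$ is *active* on $S_j$.

Near each $x\ne0$, such a function is the minimum of the branches active at $x$. Put $\nu_j=G^\top\nabla V_j$. Given a smooth gain $\gamma\ge0$ on $\mathbb R^d\setminus\{0\}$, the feedback is

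$$\tau\in\mathcal K(x):=\{-\gamma(x)\nu_j(x): j\text{ active at }x\},\qquad \mathcal K(0):=\{0\}. \tag{3}$$

We always require these values to tend to zero as $x\to0$.

A *solution* is locally absolutely continuous and satisfies (1)–(3) almost everywhere. Ties may be broken arbitrarily, but no convex hull is taken. The *ideal loop* is (1), (3) with $u=K_0\tau$.

Along any absolutely continuous path, at almost every time with $x\neq0$,

$$\dot V=\nabla V_j\cdot\dot x\quad\text{for every active }j, \tag{4}$$

because $V_j-V$ has a minimum there.

*c) Roadmap.* The table lists the results.

| Theorem | Plant | Actuator | Conclusion |
|---|---|---|---|
| 1 | any | (A1), (A2) | no sliding as $\mu\to0$ |
| 2 | asymptotically controllable | (A1), (A2), $K_0=I$, fast | semiglobal practical stability |
| 3 | Artstein's | three lags | failure |
| 4 | nonholonomic | ideal | inverse optimality, nearly shortest paths |
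| 5 | nonholonomic | (A1), (A2), fast | semiglobal exponential stability |
| 6 | nonholonomic | strictly passive | global asymptotic stability |

## III. Fast Actuators Do Not Create Sliding

**Theorem 1.** *Assume (A1). Let $(x_n,w_n)$ be solutions on $[0,T]$ with time scales $\mu_n\to\mu\ge0$. Suppose that $x_n$ is uniformly bounded and $w_n(0)$ is bounded.*

1. *If $\mu>0$, a subsequence converges uniformly to a solution with time scale $\mu$.*
2. *If $\mu=0$ and (A2) holds, a subsequence of $x_n$ converges uniformly to a solution of the ideal loop.*

*Both statements remain true if the $n$th loop uses fields $(f_n,G_n)\to(f,G)$ in $C^2_{\rm loc}$, provided that the feedback values tend to zero at the origin uniformly in $n$. Moreover, for each $\mu>0$, a solution starts from every initial state and can be continued while it is bounded.*

We first show that a piecewise affine model has no bounded oscillation. We then show that sliding would produce such an oscillation at some time scale.

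### A. Bounded motions of the piecewise affine model

**Lemma 1.** *Let $\Pi$ be the orthogonal projection onto a subspace $E\subset\mathbb R^m$, and let $F:E\to\mathbb R$ be a maximum of finitely many affine functions. Let $y:\mathbb R\to E$ be bounded, and let $q(t)\in\partial F(y(t))\subset E$ almost everywhere. Suppose that either*

*(i) $y^{(p)}=\Pi Kq$, with $p\in\{1,2,3\}$ and $K$ symmetric positive definite, or*

*(ii) $y'=\Pi Cw$ and $w'=Aw+Bq$, with $w$ bounded and (A2) satisfied.*

*Then $q=0$ almost everywhere.*

*Proof.* In case (i), all derivatives of $y$ up to order $p$ are bounded, by interpolation. In case (ii), put $K=K_0$ and $\bar y=y-\Pi CA^{-1}w$, so that $\bar y'=\Pi Kq$.

In both cases $q$ has mean zero. Thus zero lies in the convex hull of the slopes of $F$, and $F$ attains a minimum, which we normalize to zero. For every minimizer $y_*$, almost everywhere,

$$\langle q,y-y_*\rangle\ge F(y)\ge0,\qquad F(y)'=\langle q,y'\rangle. \tag{5}$$

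Define an inner product on $E$ by $(\Pi Kq,y)=\langle q,y\rangle$, with norm $\|\cdot\|$.

**Step 1: Case (i).** If $p=1$, then $(\frac12\|y-y_*\|^2)'\ge F(y)$. Hence the Lipschitz function $F(y)$ is integrable and tends to zero at $\pm\infty$. Since $F(y)'=\|y'\|^2$, we get $y'=0$.

If $p=2$, then $(\frac12\|y-y_*\|^2)''\ge\|y'\|^2$. A bounded convex function on $\mathbb R$ is constant, so $y'=0$.

If $p=3$, then

$$\big[(y-y_*,y'')-\tfrac12\|y'\|^2\big]'\ge F(y),\qquad \big[(y',y'')-F(y)\big]'=\|y''\|^2.$$

Both brackets are bounded, so $F(y)$ and $y''$ tend to zero at $\pm\infty$. The second bracket is therefore monotone and vanishes at both ends. Thus $y''=0$.

**Step 2: Case (ii).** We have $Z(s)=C_Z(sI-A)^{-1}B$ with $C_Z=\kappa_2C-\kappa_1CA^{-1}$. Since $(A,B)$ is controllable and $Z+Z^*\ge0$ on the imaginary axis, the Kalman–Yakubovich–Popov lemma [24] gives $P=P^\top$ and $\Gamma$ with

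$$A^\top P+PA=-\Gamma^\top\Gamma,\qquad PB=C_Z^\top.$$

Then $Z+Z^*=\Psi^*\Psi$, where $\Psi=\Gamma(i\omega I-A)^{-1}B$. By (A2), $\Psi$ is injective for every $\omega$. Taking Fourier transforms of distributions shows that a bounded solution $(w,q)$ of $w'=Aw+Bq$ on $\mathbb R$ with $\Gamma w\equiv0$ is zero.

Next, $\langle q,C_Zw\rangle=\kappa_2\langle q,y'\rangle+\kappa_1\langle q,\bar y-y\rangle$. By (5), the bounded function

$$W=\kappa_2F(y)+\tfrac{\kappa_1}{2}\|\bar y-y_*\|^2-\tfrac12w^\top Pw$$

satisfies $W'\ge\frac12|\Gamma w|^2$.

Every limit of time translates at $\pm\infty$ therefore has $\Gamma w\equiv0$. In such a limit $w=0$, $q=0$, and $y$ minimizes $F$. Consequently $w\to0$ and $F(y)\to0$ at both ends.

Choose $y_*$ to be a limit point of $y$ at $+\infty$. Then $W(+\infty)=0\le W(-\infty)$. Hence $\Gamma w\equiv0$ and $q=0$. ∎

### B. Exclusion of rapid switching

**Lemma 2.** *Assume (A1). Let $(x_n,w_n)$ be solutions with commands $\tau_n$ on intervals $J_n$, with bounded $\mu_n$ and fields converging in $C^2_{\rm loc}$. Suppose that $|J_n|\to0$, that $x_n\to\bar x\ne0$ uniformly, that $w_n$ is uniformly bounded, and that for some constant $\bar\tau$*

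$$\max_{J\subset J_n}\Big|\int_J(\tau_n-\bar\tau)\,dt\Big|=o(|J_n|),$$

*where $J$ ranges over subintervals. If (A2) holds or $\inf\mu_n>0$, then $\bar\tau\in\mathcal K(\bar x)$.*

*Proof.* Suppose $\bar\tau\notin\mathcal K(\bar x)$. Then $\gamma(\bar x)>0$, since otherwise $\tau_n\to0$ and $\mathcal K(\bar x)=\{0\}$. We pass to subsequences freely. All $o(1)$ terms are uniform in time.

For the branches active at $\bar x$, put

$$a_j=-\gamma(\bar x)\nu_j(\bar x),\qquad h_j(t)=-\gamma(\bar x)V_j(x_n(t)).$$

The branch $\sigma_n(t)$ that generates the command maximizes $h_j(t)$. Set $q_n=a_{\sigma_n}-\bar\tau$. Then

$$\tau_n=\bar\tau+q_n+o(1),\qquad |q_n|\ge c_0>0.$$

**Step 1: Use the fewest branches.** Define

$$m_n(J)=\frac1{|J|}\max_{J'\subset J}\Big|\int_{J'}q_n\,dt\Big|.$$

Call a sequence of subintervals, indexed by a subsequence of $n$, *sliding* if $m_n\to0$ along it. The sequence $J_n$ is sliding. A branch is *used* on an interval if $\sigma_n$ equals it on a subset of positive measure.

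Choose a sliding sequence whose set $I$ of used branches is independent of $n$ and has the least possible size. Rename this sequence $J_n$. There is $\vartheta\in(0,c_0)$ such that, for large $n$, every $J\subset J_n$ with $m_n(J)\le\vartheta$ uses all of $I$. Otherwise a diagonal choice would give a sliding sequence with fewer branches. By continuity,

$$m_n(J)\le\vartheta\ \Longrightarrow\ h_i-h_j\text{ has a zero in }J\text{ for all }i,j\in I. \tag{6}$$

Averaging shows that $\bar\tau\in\operatorname{co}\{a_j:j\in I\}$. Thus $q_n$ takes its values in $E=\operatorname{span}\{a_i-a_j:i,j\in I\}$.

**Step 2: Select a scale.** We use a doubling argument in the manner of [25]. Call $J$ *rough* if $m_n(J)>\vartheta$. A rough interval has length at most $\epsilon_n|J_n|$, where $\epsilon_n=m_n(J_n)/\vartheta\to0$. Let $R_n=\epsilon_n^{-1/2}$.

Start from any rough interval $[t,t+L]$ in the middle third of $J_n$. If $[t-R_nL,t+R_nL]$ contains a rough interval of length $2L$, move to that interval and repeat. The procedure stops because the lengths double. The radii of all the windows sum to at most $2\epsilon_n^{1/2}|J_n|$, so the windows stay in $J_n$.

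We end with a rough interval $[t_n,t_n+L_n]$, no shorter than the initial one. Use the time $s=(t-t_n)/L_n$. By (6), each $h_i-h_j$ has a zero in every interval of length $2$ in $[-R_n,R_n]$. The functions $q_n$ converge weak-* on compact intervals to some $q$, and roughness gives

$$q\not\equiv0. \tag{7}$$

**Step 3: Identify the limit.** Fix an index $1\in I$ and define the injective map

$$\mathcal T:E\to\mathbb R^I,\qquad \mathcal Ty=(\langle a_j-a_1,y\rangle)_{j\in I}.$$

Suppose that positive multiples $z_n$ of $(h_j-h_1)_{j\in I}$ converge, locally uniformly in $s$, to a bounded $z$ with $z^{(p)}=\mathcal T\Pi v$ for some function $v$. The component of $z$ orthogonal to the range of $\mathcal T$ is a bounded polynomial, hence a constant $c$. Thus $z=\mathcal Ty+c$, with $y$ bounded and $y^{(p)}=\Pi v$.

The weak limit of the indicator of $\{\sigma_n=j\}$ vanishes wherever $z_j$ is not maximal. Hence

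$$q\in\partial F(y),\qquad F(y)=\max_{j\in I}\{c_j+\langle a_j-\bar\tau,y\rangle\}. \tag{8}$$

**Step 4: Reduce to intervals much shorter than $\mu_n$.** Suppose $|J_n|/\mu_n\to\infty$.\ Then $\mu_n\to0$, so (A2) holds. We claim that the central subintervals of length $\mu_n$ are sliding. If they are not, decrease $\vartheta$ to make them rough, and start Step 2 from them. This gives $L_n\ge\mu_n$.

Put $\tilde w_n=w_n+A^{-1}B\bar\tau$. For suitable constants $b_j$,

$$\mu_n\dot{\tilde w}_n=A\tilde w_n+Bq_n+o(1),\qquad \dot h_j=b_j+\langle a_j,C\tilde w_n\rangle+o(1).$$

The first equation gives $\int_J\tilde w_n\,dt=o(|J_n|)$, uniformly in $J\subset J_n$. By (6), $h_i-h_j$ has zeros in the first and last thirds of $J_n$. Integrating the second equation between these zeros gives $b_i=b_j$ for $i,j\in I$.

The functions $z_n=L_n^{-1}(h_j-h_1)_{j\in I}$ are uniformly Lipschitz in $s$. The zeros from Step 2 make them uniformly bounded. Their limit satisfies

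$$z'=\mathcal T\Pi C\tilde w,\qquad \lambda\tilde w'=A\tilde w+Bq,\qquad \lambda=\lim\mu_n/L_n\in[0,1],$$

where $\tilde w$ is a bounded weak limit of $\tilde w_n$.

If $\lambda=0$, then $C\tilde w=K_0q$, and (8) puts us in Lemma 1(i) with $p=1$. If $\lambda>0$, dividing $s$, $y$, and $F$ by $\lambda$ puts us in Lemma 1(ii). Both cases contradict (7), which proves the claim.

We may therefore assume that $|J_n|/\mu_n$ is bounded. A subinterval of relative length $m_n(J_n)^{1/2}$ is still sliding, so we may assume $|J_n|/\mu_n\to0$. These replacements preserve $I$ and (6).

**Step 5: Intervals much shorter than $\mu_n$.** Now $w_n$ converges uniformly to a constant. By (A1),

$$\mu_n^ru^{(r)}=CA^rw_n+K_\infty\tau_n,$$

and the lower derivatives of $u$ do not contain $\tau_n$. All other terms in $\mu_n^rh_j^{(r+1)}$ are continuous in $(x_n,w_n,\mu_n)$ and in the derivatives of the fields up to order two. Thus, with new constants $b_j$,

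$$\mu_n^rh_j^{(r+1)}=b_j+\langle a_j,K_\infty q_n\rangle+o(1).$$

By (6), $h_i-h_j$ has at least $r+1$ zeros in each third of $J_n$. By Rolle's theorem its $r$th derivative vanishes somewhere in the first third and somewhere in the last. Integration again gives $b_i=b_j$.

A short interval around a Lebesgue point of $q_n$ is rough, because $c_0>\vartheta$. Start Step 2 from such an interval, and set

$$z_n=\mu_n^rL_n^{-r-1}(h_j-h_1)_{j\in I}.$$

Its $(r+1)$st derivative in $s$ is $\mathcal T\Pi K_\infty q_n+o(1)$, which is bounded. The zeros from Step 2 and Rolle's theorem then bound $z_n$ and its lower derivatives.

Step 3 gives (8) with $y^{(r+1)}=\Pi K_\infty q$. Since $r+1\le3$, Lemma 1(i) contradicts (7). ∎

### C. Proof of Theorem 1

**Step 1: Limits.** The commands $\tau_n$ are uniformly bounded, and so are the states $w_n$, because $A$ is Hurwitz. Along a subsequence, $x_n\to x$ uniformly and $\tau_n\to\tau$ weak-*. Where $x=0$, we have $\tau=0$ almost everywhere.

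Let $t_0$ be a Lebesgue point of $\tau$ with $x(t_0)\ne0$. The primitives of $\tau_n$ converge uniformly. Intervals that shrink to $t_0$ slowly enough therefore satisfy the hypotheses of Lemma 2 with $\bar\tau=\tau(t_0)$. Hence $\tau(t_0)\in\mathcal K(x(t_0))$.

If $\mu>0$, the $w_n$ are uniformly Lipschitz, and we pass to the limit in (1) and (2). If $\mu=0$, then $\mu_n\dot w_n\to0$ in distributions. Thus $u_n\to K_0\tau$ weak-*, and we pass to the limit in (1).

**Step 2: Existence.** The map $\mathcal K$ is upper semicontinuous. It is single-valued wherever $V$ is differentiable, hence outside a null set $\Sigma$. Choose an integrable lower semicontinuous function $\varphi\ge0$ that is infinite on $\Sigma$.

Mollify a Borel selection of $\mathcal K$. The resulting smooth closed-loop fields have locally uniformly bounded size and divergence, since the feedback depends on $x$ and enters only $\dot w$. Their solutions from a neighborhood of the given initial state exist on a common interval $[0,T]$.

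Take any ball in that neighborhood. By Liouville's formula, the average of $\int_0^T\varphi(x(t))\,dt$ over initial states in the ball is bounded independently of the mollification. For each mollification choose a trajectory that does not exceed this average, and pass to a limit. By Fatou's lemma, the limit spends zero time in $\Sigma$. It is therefore a solution.

Thus solutions on $[0,T]$ exist from a dense subset of the neighborhood. Part 1 supplies the remaining initial states. Continuation follows from local boundedness of the closed-loop field. ∎

## IV. Asymptotically Controllable Plants

### A. Construction of min-type CLFs

We use inf-convolution, as in [9], followed by a finite approximation in the spirit of [12]. Let $U$ be continuous, positive definite, and proper. Recall that $\zeta$ is a *proximal subgradient* of $U$ at $y$ if $U(y')\ge U(y)+\zeta\cdot(y'-y)-O(|y'-y|^2)$ near $y$.

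**Lemma 3.** *Let $Q$ be compact and $\eta>0$. There are finitely many quadratic functions $\phi_j$ with $|\min_j\phi_j-U|<\eta$ on $Q$ and the following property. Whenever $\phi_j$ attains the minimum at $x\in Q$, there are a point $y$ and a proximal subgradient $\zeta$ at $y$ such that*

$$|x-y|+|L_f\phi_j(x)-\zeta\cdot f(y)|+|G(x)^\top\nabla\phi_j(x)-G(y)^\top\zeta|<\eta.$$

*Proof.* Let $\phi_y(x)=U(y)+\Lambda|x-y|^2$. If $y$ minimizes this expression for a given $x\in Q$, then $\Lambda|x-y|^2\le U(x)-U(y)$. As $\Lambda\to\infty$, first $|x-y|$ and then $\Lambda|x-y|^2$ tend to zero uniformly.

The vector $\zeta=2\Lambda(x-y)=\nabla\phi_y(x)$ is a proximal subgradient at $y$, and $|\zeta||x-y|\to0$. For large $\Lambda$, the required strict inequalities therefore hold at all minimizing pairs $(x,y)$.

By compactness, they also hold at all pairs that minimize up to a sufficiently small tolerance. Finitely many points $y$ achieve that tolerance throughout $Q$. ∎

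**Lemma 4.** *Let $0<\epsilon\le1/10$ and $Q_k=\{|\ln U-k|\le1\}$ for $k\in\mathbb Z$. For each $k$, let $\phi_k=\min_j\phi_{kj}$ be a finite minimum of smooth functions with $|\ln\phi_k-\ln U|\le\epsilon/10$ on $Q_k$. Then*

$$\tilde U(x)=\min_{k,j:\ x\in Q_k}\phi_{kj}(x)\exp\!\big(\epsilon(\ln\phi_{kj}(x)-k)^2\big),\qquad \tilde U(0)=0,$$

*is of min-type, and $|\ln\tilde U-\ln U|\le\epsilon$. A branch can be active only where $|\ln U-k|<0.9$ and $\phi_{kj}=\phi_k$. There its gradient is $\nabla\phi_{kj}$ times a positive factor $1+O(\epsilon)$.*

*Proof.* The map $s\mapsto s+\epsilon(s-k)^2$ increases for $s\ge k-2$, so only minimizing indices $j$ matter. Put $\eta=\epsilon/10$. The integer nearest to $\ln U$ gives

$$\ln\tilde U-\ln U\le\eta+\epsilon(\tfrac12+\eta)^2.$$

An integer with $|\ln U-k|\ge0.9$ gives at least $-\eta+\epsilon(0.9-\eta)^2$, which is larger. The shell boundaries therefore do not affect the minimum. The bound $\ln\tilde U\ge\ln U-\eta$ is immediate, and the gradient statement follows by differentiation. ∎

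### B. Stabilization through one or two lags

The plant is *asymptotically controllable* if every state can be steered asymptotically to the origin, and states near the origin can be so steered with small excursions and with controls in a fixed compact set.

By [8], [9], there are then continuous positive definite functions $U$ and $W$, with $U$ proper, that have the following property. Each compact set has a number $b$ such that

$$\zeta\cdot f(y)-b|G(y)^\top\zeta|\le-W(y) \tag{9}$$

for every $y$ in the set and every proximal subgradient $\zeta$ of $U$ at $y$.

**Theorem 2.** *Let (1) be asymptotically controllable. There is $\beta\in\mathcal{KL}$ such that each $\delta>0$ admits a feedback (3) with the following property. For every $R>0$ and every actuator satisfying (A1), (A2), and $K_0=I$, there is $\mu_*>0$ such that, for $\mu\le\mu_*$, all maximal solutions with $|x(0)|+|w(0)|\le R$ are forward complete and satisfy*

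$$|x(t)|\le\beta(|x(0)|,t)+\delta. \tag{10}$$

*Proof.* **Step 1: Design.** Apply Lemma 3 on each shell, with a sufficiently small tolerance, and then Lemma 4. Put $V=\tilde U$. By (9), an active branch with $\nu_j=0$ has $L_fV_j<0$.

Compactness and a partition of unity give a smooth $\gamma>0$ and a locally Lipschitz positive definite function $\alpha$ such that

$$L_fV_j-\gamma|\nu_j|^2\le-\alpha(V)$$

for all active branches. Let $\beta_0$ be the flow of $\dot s=-\alpha(s)$.

Cut $\gamma$ off smoothly so that it vanishes near the origin and is unchanged on $\{V\ge\varepsilon\}$. By (4), ideal solutions satisfy $V(x(t))\le\max\{\beta_0(V(x(0)),t),\varepsilon\}$.

**Step 2: Fast actuators.** Choose $c\ge2\varepsilon$ with $V\le c$ on $\{|x|\le R\}$. Choose $T$ with $\beta_0(c,T)\le\varepsilon$. As long as $V\le c+\varepsilon$, the solutions in question satisfy $|w|\le\bar w$, with $\bar w$ independent of $\mu$.

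For small $\mu$, every solution with $V(x(0))\le c$ and $|w(0)|\le\bar w$ satisfies

$$V(x(t))<\max\{\beta_0(V(x(0)),t),\varepsilon\}+\varepsilon,\qquad 0\le t\le T.$$

Otherwise, stop a sequence of counterexamples at their first equality times. Theorem 1 then gives an ideal solution that violates Step 1.

Applying this estimate on successive intervals of length $T$ yields

$$V(x(t))\le\beta_0(V(x(0)),t)+3\varepsilon\quad\text{for all }t\ge0.$$

Take $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|x|)\le V\le\alpha_2(|x|)$. Then (10) holds with $\beta(s,t)=\alpha_1^{-1}(2\beta_0(\alpha_2(s),t))$ and $6\varepsilon=\alpha_1(\delta)$. ∎

### C. Failure through three lags

The actuator $H=(1+s)^{-3}$ satisfies (A2). Indeed, $(\kappa_1,\kappa_2)=(1,-1)$ gives $Z=(s+2)/(s+1)^2$ and $\operatorname{Re}Z(i\omega)=2/(1+\omega^2)^2$. Only its relative degree excludes it from Theorem 2.

Consider Artstein's system [26],

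$$\dot x=x^2u,\qquad x\in\mathbb C,\quad u\in\mathbb R. \tag{11}$$

Here $\operatorname{Im}(1/x)$ is constant, and $\xi=-\operatorname{Re}(1/x)$ satisfies $\dot\xi=u$. Increasing $|\xi|$ decreases $|x|$ to zero, so (11) is asymptotically controllable.

**Theorem 3.** *For every $\beta\in\mathcal{KL}$ there is $R$ with the following property. Let $0<\delta<1/2$, and let $k$ be a Borel feedback with $|k|$ bounded above and away from zero on $\{\delta\le|x|\le R\}$. Suppose that (11) with $u=k(x)$ has, from each $|x(0)|\le R$, a forward complete solution satisfying (10). Then, for every sufficiently small $\mu$, the loop with $\tau=k(x)$ and three cascaded lags $(1+\mu s)^{-1}$ has a solution with $|x(0)|+|w(0)|\le R$ and $|x(t)|>1/2$ for all $t\ge0$.*

*Proof.* **Step 1: A repulsive point.** Take an invariant circle of diameter $D>\beta(1,0)+1$, and put $R=D+2$. On this circle $|x|=(\xi^2+D^{-2})^{-1/2}$. Let $0<\xi_1<\xi_2$ correspond to $|x|=1$ and $|x|=2\delta$.

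A solution that satisfies (10) and starts in $[-\xi_1,\xi_1]$ must reach $\xi_2$ or $-\xi_2$. If it starts at $\pm\xi_1$, it cannot cross $\xi=0$.

A solution that travels upward across an interval forces $k>0$ almost everywhere on that interval. To see this, consider first hitting times and recall that absolutely continuous maps preserve null sets. The same argument applies to downward travel. Hence there is $\xi_*\in[-\xi_1,\xi_1]$ such that

$$0<c\le\operatorname{sgn}(\xi-\xi_*)\,k\le\bar c\quad\text{almost everywhere on }[-\xi_2,\xi_2].$$

Set $y=(\xi-\xi_*)/\mu$ and measure time in units of $\mu$. The loop becomes

$$y'=w_1,\quad w_1'=-w_1+w_2,\quad w_2'=-w_2+w_3,\quad w_3'=-w_3+\psi(y), \tag{12}$$

that is, $y''''+3y'''+3y''+y'=\psi(y)$. Modify $\psi$ on a null set and outside the arc so that $c\le\operatorname{sgn}(y)\psi(y)\le\bar c$ for all $y\neq0$.

It suffices to find a solution on $[0,\infty)$ with $|w(0)|\le2$, with $y'\ne0$ almost everywhere, and with $|y|$ bounded in terms of $c$ and $\bar c$. For small $\mu$, neither modification affects such a solution.

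**Step 2: Shooting.** Choose smooth functions $\psi_n\to\psi$ in $L^1_{\rm loc}$ that have the sign of $y$ and satisfy $|\psi_n|\le\bar c$, with $|\psi_n|\ge c$ for $|y|\ge1/n$.

For the corresponding systems (12), the open positive and negative orthants are forward invariant. The circle of initial states

$$(y,w_1,w_2,w_3)=(a,a,b,b),\qquad a^2+b^2=1,$$

meets both orthants. By connectedness, some solution from this circle enters neither.

Along that solution $|w_i|\le\max\{1,\bar c\}$. Also $|y|$ is bounded in terms of $c$ and $\bar c$. Otherwise $|y|\ge1$ would persist long enough for $w_3$, $w_2$, and $w_1$ to acquire the sign of $y$.

Pass to a locally uniform limit, and let $\tau$ be the weak limit of $\psi_n(y_n)$. Then $\operatorname{sgn}(y)\tau\ge c$ where $y\neq0$. Let $T\in(0,\infty]$ be the first time at which $(y,w)=0$.

At almost every zero of $y'$, the next three derivatives vanish as well. This forces $w=0$, $\tau=0$, and hence $y=0$. Thus $y'\ne0$ almost everywhere on $[0,T)$.

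Let $\Phi(y)=\int_0^y\psi\ge0$. The primitives of $\psi_n$ converge locally uniformly to $\Phi$, so $\tau y'=\Phi(y)'=\psi(y)y'$. Hence (12) holds on $[0,T)$.

**Step 3: The time $T$ is infinite.** The function

$$\mathcal E=\Phi(y)+\tfrac12(y'')^2-y'y'''-3y'y''-\tfrac32(y')^2$$

satisfies $\mathcal E'=(y')^2-3(y'')^2$.

Suppose that $T<\infty$ and that $y'(T-h)=0$ for some $0<h\le1/20$. Let $Y>0$ be the maximum of $|y''|$ on $[T-h,T]$, attained at $t_1$. Either $t_1=T-h$ or $y'''(t_1)=0$. In both cases $y'y'''=0$ at $t_1$. Since $|y'|\le hY$ and $\mathcal E(T)=0$,

$$(\tfrac12-3h-\tfrac32h^2)Y^2\le\mathcal E(t_1)\le3hY^2,$$

which is impossible.

So if $T<\infty$, then $y$ is strictly monotone just before $T$. Say it is positive there. Integrate (12) backward from $w(T)=0$. As long as $y>0$, we obtain $w_3<0$, $w_2>0$, and $w_1<0$. These signs therefore persist back to time zero, which contradicts $y(0)=w_1(0)$. ∎

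The proof is unchanged if $k$ is multivalued on a null subset of the circle, as are the laws of Theorem 2.

## V. Inverse Optimal Nonholonomic Parking

Now let $f=0$, and let the Lie algebra generated by $g_1,\dots,g_m$ have full rank everywhere. Fix a smooth weight $\ell\ge1$, equal to one near the origin, with $|G(x)|\le c(1+|x|)\ell(x)$ for some $c$. If the fields grow at most linearly, take $\ell\equiv1$.

Let $\rho(x)$ be the infimum of $\int\ell|u|\,dt$ over paths from $x$ to the origin. It is continuous by the Chow–Rashevskii theorem and proper by the choice of $\ell$. Throughout this section $\gamma=1$.

### A. Parking CLFs

We use the nilpotent approximation [27], [28]. There are privileged coordinates at the origin and weighted dilations $\Delta_\lambda$ such that

$$g_i^\lambda(x):=\lambda\Delta_\lambda^{-1}g_i(\Delta_\lambda x)\to\hat g_i(x)\quad\text{in }C^\infty_{\rm loc}\text{ as }\lambda\to0.$$

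The fields $\hat g_i$ are bracket generating. Their distance $\hat\rho$ to the origin satisfies $\hat\rho\circ\Delta_\lambda=\lambda\hat\rho$, and $\rho/\hat\rho\to1$ at the origin.

**Definition 2.** A *parking CLF* is a proper positive definite min-type function $V$ with $\nu_j\ne0$ for all active branches. Near the origin it must agree, branch by branch, with a min-type function $\hat V$ such that:

- the family of branches is invariant under $\hat V_j\mapsto\mathrm e^{-2}\hat V_j\circ\Delta_{\mathrm e}$;
- $L_{\hat g}\hat V_j\ne0$ for all active branches.

On bounded sets, the active branches of a parking CLF satisfy

$$V\asymp\rho^2,\qquad |\nu_j|\asymp\rho,\qquad |L_{g_i}L_{g_k}V_j|\le\text{const}. \tag{13}$$

Here $\asymp$ means that the ratio is bounded above and away from zero.

Away from the origin, (13) follows from compactness. Near it, write $x=\Delta_\lambda\tilde x$, with $\lambda$ an integer power of $\mathrm e$ and $\tilde x$ in a fixed annulus. The three quantities are then $\lambda^2\hat V$, $\lambda L_{g^\lambda}\hat V_j$, and $L_{g_i^\lambda}L_{g_k^\lambda}\hat V_j$, evaluated at $\tilde x$. The same estimates hold globally for $(\hat V,\hat g,\hat\rho)$.

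**Theorem 4.** *For each $\varepsilon>0$ there is a parking CLF for which $2V/\rho^2$ and all active ratios $|\nu_j|/(\ell\rho)$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. With $u=\tau$, forward complete solutions exist from every state, and each satisfies*

$$\dot V\le-2(1+\varepsilon)^{-3}V,\qquad \int_0^\infty\ell|u|\,dt\le(1+\varepsilon)^2\rho(x(0)).$$

*Each such solution minimizes, among controls with $x(t)\to0$, the cost*

$$\int_0^\infty\big(l(x)+|u|^2\big)\,dt,\qquad l(x)=\min_{j\ \mathrm{active}}|\nu_j(x)|^2,\quad l(0)=0.$$

*Proof.* **Step 1: Construction.** Every proximal subgradient of $\rho$ at $y\ne0$ satisfies $|G(y)^\top\zeta|=\ell(y)$. Testing its defining inequality along short arcs of constant control gives the upper bound. Testing it along initial arcs of nearly shortest paths gives the lower bound.

Lemma 3 thus provides the families required by Lemma 4 for $U=\rho$. They can be chosen with $\big||L_g\phi_{kj}|/\ell-1\big|<\epsilon$ at minimizing indices.

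Apply Lemma 3 also to $(\hat\rho,\hat g)$ on $\{|\ln\hat\rho|\le2\}$, with half these tolerances, to obtain functions $\hat\phi_j$. For all sufficiently negative $k$, replace the $k$th family by

$$\phi_{kj}=\mathrm e^k\hat\phi_j\circ\Delta_{\mathrm e^{-k}}.$$

It meets the same requirements, because $\rho/\hat\rho\to1$ and $g^\lambda\to\hat g$.

Put $V=\tilde U^2/2$. Define $\hat V$ in the same way from $\hat\rho$ and the scaled families, now for all $k$. The two functions agree near the origin, because branches are inactive near the shell boundaries. Lemma 4 gives the stated ratio bounds when $\epsilon$ is small.

**Step 2: Performance.** Local solutions exist by Theorem 1, applied to a first-order lag as $\mu\to0$. They satisfy $\dot V=-|\nu_\sigma|^2$, where $\sigma$ is the branch in use. This gives the decay estimate and forward completeness. It also gives

$$-\frac{d}{dt}\sqrt{2V}\ge(1+\varepsilon)^{-3/2}\ell|u|,$$

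which integrates to the length estimate.

For any control, (4) with a branch of least norm yields $l+|u|^2+2\dot V=|u+\nu_j|^2\ge0$. The cost is therefore at least $2V(x(0))$.

In closed loop, (4) gives $|\nu_\sigma|^2=\langle\nu_j,\nu_\sigma\rangle$ for every active $j$. Hence $|\nu_\sigma|^2=l$ almost everywhere, and the cost equals $2V(x(0))$. ∎

### B. Exponential parking through fast actuators

Write $\Upsilon=\rho(x)+|w|$.

**Theorem 5.** *Let $V$ be a parking CLF, and let the actuator satisfy (A1) and (A2). For every $R>0$ there are $\mu_*,c,\alpha>0$ such that, for $\mu\le\mu_*$, all maximal solutions with $\Upsilon(0)\le R$ are forward complete and satisfy*

$$\Upsilon(t)\le c\,\mathrm e^{-\alpha t}\Upsilon(0). \tag{14}$$

*Proof.* By (13), $\dot\Upsilon\le c_\mu\Upsilon$ near the origin. Thus $\Upsilon(0)=0$ gives the zero solution, and we may assume $\Upsilon(0)>0$.

Ideal solutions satisfy $\dot V=-\nu_\sigma^\top K_0\nu_\sigma$. Hence those with $\rho(x(0))\le R$ obey

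$$\rho(x(t))\le c_0\mathrm e^{-\alpha_0t}\rho(x(0)).$$

Choose $c_0\ge1$ and $\alpha_0>0$ so that this also holds for the nilpotent ideal loop.

**Step 1: An estimate uniform in scale.** Given $T>0$ and $\delta\in(0,1)$, we claim that for small $\mu$

$$\rho(x(t))<(c_0\mathrm e^{-\alpha_0t}+\delta)\Upsilon(0),\qquad 0\le t\le T. \tag{15}$$

Otherwise take counterexamples with $\mu_n\to0$, stopped at their first equality times. Until then, $\rho(x_n)$, $\tau_n$, and $w_n$ are $O(\Upsilon_n(0))$.

If $\Upsilon_n(0)$ has a positive limit point, Theorem 1 contradicts the ideal estimate.

If $\Upsilon_n(0)\to0$, choose integer powers $\lambda_n$ of $\mathrm e$ with $\Upsilon_n(0)/\lambda_n\in[1,\mathrm e]$. The pairs $(\Delta_{\lambda_n}^{-1}x_n,\ w_n/\lambda_n)$ are bounded solutions for the fields $g^{\lambda_n}$, the function $\hat V$, and the same time scales $\mu_n$. Their commands are $O(\hat\rho)$, uniformly in $n$. Since $\rho/\hat\rho\to1$, Theorem 1 now contradicts the nilpotent ideal estimate. This proves (15).

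**Step 2: Iteration.** Variation of constants in (2), together with (13) and (15), gives

$$\Upsilon(t)\le c_1(\mathrm e^{-\alpha_0t}+\delta)\Upsilon(0),\qquad 0\le t\le T,$$

for small $\mu$. The constant $c_1$ does not depend on $T$, $\delta$, or $\mu$. Choose $T$ and $\delta$ so that $\Upsilon(T)\le\Upsilon(0)/2$, and iterate. ∎

### C. Infinite gain margin through passive actuators

**Theorem 6.** *Let $V$ be a parking CLF. Suppose that $B$ has full column rank and that $A^\top P+PA<0$ and $PB=C^\top$ for some $P=P^\top>0$. Then, for every $\mu>0$, all maximal solutions are forward complete and satisfy (14), with constants that are uniform on bounded sets of initial states.*

The hypothesis is preserved when $H$ is multiplied by any positive number. It holds for $H=\operatorname{diag}(b_i/(1+T_is))$ with arbitrary $b_i,T_i>0$.

*Proof.* Condition (A1) holds with $K_\infty=B^\top PB$. Let $v(t)=V(x(t))$.

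While the solution is bounded, $v$ is touched from above at each time $t_0$ by a function with a uniformly bounded second derivative near $t_0$. If $x(t_0)\ne0$, use an active branch and (13). If $x(t_0)=0$, use a multiple of $(t-t_0)^2$. Thus $v$ is locally semiconcave, and the singular part of $\ddot v$ is nonpositive.

We have $\dot v=-\langle\tau,u\rangle$ almost everywhere. The energy $\mathcal E=v+\frac\mu2w^\top Pw$ therefore satisfies $\dot{\mathcal E}\le-c_1|w|^2$. This gives uniform bounds and forward completeness.

Almost everywhere on $\{x\ne0\}$, the first two derivatives of $v$ agree with those of the branch in use. Almost everywhere on $\{x=0\}$, they vanish. Since $\mu\dot u=CAw+K_\infty\tau$, we obtain, in distributions,

$$\ddot v\le-\langle\tau,\dot u\rangle+c_2|u|^2\le-c_3\rho^2+c_4|w|^2.$$

Also $|\dot v|\le c_5\rho|w|$. For small $\epsilon>0$, the function $W=\mathcal E+\epsilon\dot v$ is therefore comparable to $\Upsilon^2$ and satisfies $\dot W\le-c_6W$ in distributions. Since $\Upsilon$ is continuous, (14) follows. ∎

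**Example 2 (Unicycle).** Consider $\dot x_1=u_1\cos\theta$, $\dot x_2=u_1\sin\theta$, $\dot\theta=u_2$, with $\theta\in\mathbb R$. Put

$$\xi=x_1\cos\theta+x_2\sin\theta,\qquad \eta=x_1\sin\theta-x_2\cos\theta,\qquad z=2\eta-\theta\xi.$$

We claim that

$$V=\tfrac12\Big(N-\tfrac12|\theta|-\tfrac12|\xi|\Big)^2,\qquad N=\big((\theta^2+\xi^2)^2+4z^2\big)^{1/4},$$

is a parking CLF with four branches.

The input fields are $X_2$ and $X_1-\eta X_2$, where $X_1=\partial_\theta+\xi\partial_z$ and $X_2=\partial_\xi-\theta\partial_z$. With weights $(1,1,2)$, their nilpotent approximations are $X_2$ and $X_1$. The function $V$ is homogeneous of degree two, positive definite, and proper.

Let $p=(\theta,\xi)$. The vector $(X_1N,X_2N)$ has norm $|p|/N$, and its inner product with $p$ is $|p|^4/N^3$. An active branch has $\nu_j=0$ only if this vector equals $s/2$, where $s\in\{\pm1\}^2$ and $\langle s,p\rangle=|\theta|+|\xi|$.

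That would require $|p|/N=1/\sqrt2$ and then $|\theta|+|\xi|=|p|/\sqrt2$, which is impossible. Theorems 5 and 6 therefore apply to this explicit law.

## VI. Conclusion

Memoryless $L_gV$ feedback from a min-type CLF does not slide through fast actuators satisfying (A1) and (A2). This gives semiglobal practical stabilization of asymptotically controllable control-affine plants when the DC gain is one, and semiglobal exponential parking of bracket-generating driftless plants. For general plants, relative degree two cannot be raised to three.

The counterexample is not bracket generating, so whether some other memoryless law parks the unicycle through three lags remains open. We do not claim that (A2) is necessary, and the proofs give no numerical value for $\mu_*$. Pure delays and channels of different relative degree are not covered. The convexified closed loop retains its spurious equilibria, and robustness to arbitrary measurement noise remains excluded by [14].
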